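\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\trho}{\tilde\rho}

\begin{document}

\title{\textbf{\Large A Converse to the Wald--Wolfowitz Theorem for Dependent Sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
For i.i.d.\ observations, one sequential test minimizes the expected run-length under both of two simple hypotheses. Under a support condition, it is shown that such a test exists at all error levels if and only if the log-likelihood ratio is a random walk. The state space is arbitrary, and no moment, continuity or mixing conditions are needed. The proof shows that simultaneous optimality forces the two optimal cost functions to solve a linear evolution equation in the sampling cost, whose coefficients and initial values do not depend on the state. For finite-state models with analytic densities, simultaneous optimality holds either at every error level or at almost no nontrivial level. For tests on the coefficient of a Gaussian AR(1) process it fails at every nontrivial level, which confirms a numerical observation of Fau\ss{} and Zoubir.
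}

\section{Introduction}

The optimality theory of sequential tests has an exact part and an asymptotic part. The exact part begins with the theorem of \citet{WW}. For i.i.d.\ observations, the sequential probability ratio test (SPRT) has the smallest expected run-length under \emph{both} hypotheses among all tests with no larger error probabilities; see also \citet{ABG} and \citet{BW}. Two different objectives are thus minimized by one procedure. The theorem carries over to dependent data whenever the log-likelihood ratio still has i.i.d.\ increments, as it does for a mean shift in autoregressive noise \citep{Phatarfod}.

Beyond this class, optimality under both hypotheses has mainly been studied in the limit of small error probabilities \citep{Lai,Fuh,TNB}. Exact results are available for one objective at a time. Optimal stopping theory shows that the best test compares the likelihood ratio with thresholds that depend on time or on the past observations \citep{LB,Novikov,FZP}. \citet{FZ} showed that the derivatives of the optimal cost with respect to the Lagrange multipliers are the error probabilities, and used this to compute optimal tests by linear programming. In their autoregressive example, the thresholds change shape when the objective is switched from one hypothesis to the other. They took this as an indication that no test is optimal under both.

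This raises the question of how far the Wald--Wolfowitz theorem reaches. It is known that the SPRT itself can lose its optimality for Markov chains \citep{SS}. Some other test, with suitable state-dependent thresholds, might nevertheless be optimal under both hypotheses for a large class of processes. Ruling this out is difficult for two reasons. The optimal thresholds are not explicit. Moreover, a given error level yields only two scalar conditions per state, whereas the desired conclusion concerns entire conditional distributions.

In this paper it is shown that, under a support condition, the random walk case is the only one. No such converse for dependent sequences appears to have been published. Section~\ref{sec:tests} introduces the two testing problems and their cost functions. Section~\ref{sec:cost} contains the central argument. If one test solves both problems, its error probabilities and run-lengths can be read off from derivatives with respect to the likelihood ratio. The same quantities also give the derivatives with respect to the cost coefficients. Equating the two gives a closed linear system in which the transition law does not appear. The converse is derived in Section~\ref{sec:main}, along with a version for a single objective and a version for almost all error levels. Section~\ref{sec:examples} treats three Gaussian examples.

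Throughout, a prime on a function denotes its right derivative, and inequalities between pairs hold in both coordinates. Unless stated otherwise, laws and almost sure statements refer to $P_0$.

\section{Sequential Tests with Two Run-Length Criteria}
\label{sec:tests}

Let $(X_n)_{n\ge1}$ take values in a Borel space and have law $P_i$ under hypothesis $\mathcal H_i$, $i=0,1$. The $\sigma$-algebra $\mathcal F_n$ is generated by $X_1,\dots,X_n$ and an independent uniform variable, which is available for randomization. This section collects standard material in the form needed later.

\subsection{Assumptions}

\begin{enumerate}
\item There is a statistic $\Theta_n=\xi(X_n,\Theta_{n-1})$ in a Borel space $E_\theta$, with $\xi$ measurable and $\Theta_0=\theta_0$, such that under $P_i$ the law of $X_n$ given $\mathcal F_{n-1}$ is $F_{i,\Theta_{n-1}}$. For each $\theta$, the laws $F_{0,\theta}$ and $F_{1,\theta}$ are equivalent. The likelihood ratios are
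\[
L_n=\frac{\dint F_{1,\Theta_{n-1}}}{\dint F_{0,\Theta_{n-1}}}(X_n),\qquad Z_n=L_1\cdots L_n .
\]
\item The hypotheses can be distinguished, that is, $E_0[\min\{1,Z_n\}]\to0$.
\item The law of $L_1$ given $\Theta_1$ almost surely has support $(0,\infty)$. In addition, one of the following holds:
\begin{enumerate}
\item for every $n$, the law of $L_n$ given $\mathcal F_{n-1}$ and $\Theta_n$ almost surely has support $(0,\infty)$;
\item the law of $\Theta_2$ is absolutely continuous with respect to the law of $\Theta_1$.
\end{enumerate}
\end{enumerate}
Assumption 1 is the Markov representation used by \citet{FZ}, and it is in force throughout. Assumption 3 ensures that a test actually encounters its thresholds. Its role is discussed in Section~\ref{sec:discussion}.

The process started in $\theta$ has laws $P_i^\theta$, and its first step is written $(L,\Theta^+)$. Let $\nu=\sum_{n\ge1}2^{-n}P_0(\Theta_n\in\cdot)$. A set $E^*$ is \emph{absorbing} if $P_0^\theta(\Theta^+\in E^*)=1$ for all $\theta\in E^*$. Every set of full $\nu$-measure contains an absorbing set of full measure, obtained by repeatedly removing the states that violate this condition.

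The log-likelihood ratio is called a \emph{random walk} if the law of $L$ under $P_0^\theta$ is the same for $\nu$-almost all $\theta$. Equivalently, under either hypothesis, $L_2,L_3,\dots$ are identically distributed and each is independent of the past. The first increment is exempt because every test has to take the first observation.

\subsection{The Constrained Problems}

A test consists of a stopping time $1\le\tau\le\infty$ and an $\mathcal F_\tau$-measurable decision $\phi\in\{0,1\}$. Its \emph{performance vector} has the entries
\[
N_i=E_i[\tau],\qquad \alpha_i=P_i(\tau<\infty,\ \phi=1-i),\qquad i=0,1.
\]
For $\gamma\in(0,1)^2$, a test is \emph{$i$-optimal at $\gamma$} if it solves
\begin{equation}
\min\ N_i\quad\text{s.t.}\quad \alpha_0\le\gamma_0,\quad\alpha_1\le\gamma_1 .
\end{equation}
It is \emph{doubly optimal} if it is both $0$-optimal and $1$-optimal. An SPRT continues while $Z_n$ lies strictly between two constant thresholds. It decides for $\mathcal H_0$ below them and for $\mathcal H_1$ above them, and it may randomize on the thresholds.

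\subsection{The Unconstrained Problems}

For $c,p,q,z>0$, define
\begin{equation}\label{eq:costs}
\rho_c(z,\theta)=\inf\{cN_0+\alpha_0+z\alpha_1\},\qquad
\trho_{p,q}(z,\theta)=\inf\{\alpha_0+z(p\alpha_1+qN_1)\}.
\end{equation}
Here the tests start in $\theta$, and $\tau=0$ is allowed. Let $g(z)=\min\{1,z\}$, and let $d_c$ be the first infimum restricted to $\tau\ge1$. Then
\begin{equation}\label{eq:bellman}
\rho_c=\min\{g,d_c\},\qquad d_c(z,\theta)=c+E_0^\theta[\rho_c(zL,\Theta^+)].
\end{equation}
A test attains $\rho_c$ if and only if it almost surely takes a cheapest action at every step. The three actions cost $z$ (decide for $\mathcal H_0$), $1$ (decide for $\mathcal H_1$) and $d_c$ (continue). In particular, the remainder of an optimal test is almost surely optimal. For these facts see \citet{CRS} and \citet{Novikov}.

\begin{lemma}\label{lm:thresholds}
For every $\theta$ there are a critical cost $c^*(\theta)\in[0,1]$ and thresholds $0<B_c(\theta)\le1\le A_c(\theta)<\infty$, continuous in $c$, with the following properties.
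\begin{enumerate}
\item[(a)] $d_c<g$ on $(B_c,A_c)$, and $d_c>g$ outside $[B_c,A_c]$. If $c>c^*$, then $d_c>g$ everywhere.
\item[(b)] On $(0,c^*]$, $B_c$ is strictly increasing and $A_c$ is strictly decreasing. For $c\ge c^*$ both equal one.
\item[(c)] If $c\le c^*$, then $d_c=g$ at both thresholds, $d_c'(A_c-)>0$ and $d_c'(B_c)<1$.
\item[(d)] Under Assumption 2, $A_c(\Theta_1)/B_c(\Theta_1)\to\infty$ almost surely as $c\to0$.
\end{enumerate}
\end{lemma}

The function $\trho_{1,r}(z,\theta)/z$ equals $\rho_r(1/z,\theta)$ with the hypotheses interchanged. Hence $\trho_{1,r}$ has thresholds $\tilde B_r,\tilde A_r$ with the corresponding properties. Since $\trho_{p,q}(z,\theta)=\trho_{1,q/p}(pz,\theta)$, the thresholds of $\trho_{p,q}$ are $\tilde B_{q/p}/p$ and $\tilde A_{q/p}/p$.

For $\lambda,\mu\in(0,\infty)^2$, minimizing $N_0+\lambda\cdot\alpha$ means acting optimally for $\rho_c$ from time $1$ on. Likewise, minimizing $N_1+\mu\cdot\alpha$ means acting optimally for $\trho_{p,q}$. Both cost functions are evaluated at $(z_n,\Theta_n)$, where
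\begin{equation}\label{eq:params}
z_n=\frac{\lambda_1}{\lambda_0}Z_n,\qquad c=\frac1{\lambda_0},\qquad p=\frac{\lambda_0\mu_1}{\lambda_1\mu_0},\qquad q=\frac{\lambda_0}{\lambda_1\mu_0}.
\end{equation}

\begin{lemma}\label{lm:multipliers}
Let Assumption 2 hold.
\begin{enumerate}
\item[(a)] For every $i$ and $\gamma$, an $i$-optimal test exists.
\item[(b)] For every $i$ and $\gamma$ there is a $\lambda\ge0$ such that each $i$-optimal test minimizes $N_i+\lambda\cdot\alpha$. If the test has $P_0(\tau>1)>0$, then $\lambda>0$ and $\alpha=\gamma$.
\item[(c)] For every $\lambda_0>0$ there are $\lambda_1>0$ and $\gamma$ with $\gamma_0=\gamma_1$ such that each $0$-optimal test at $\gamma$ minimizes $N_0+\lambda\cdot\alpha$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{apd:lemmas}.

\section{Properties of the Cost Functions $\boldsymbol{\rho}$ and $\boldsymbol{\trho}$}
\label{sec:cost}

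A state $\theta$ is called \emph{matched at $(c,p,q)$} if, for every $z$ in a dense subset of $(0,\infty)$, a single test attains both infima in \eqref{eq:costs}. One cost function does not determine the performance vector through its slope and intercept. Two matched cost functions do.

\begin{lemma}\label{lm:matched}
Let $\theta$ be matched at $(c,p,q)$, and write $\rho=\rho_c(\cdot,\theta)$ and $\trho=\trho_{p,q}(\cdot,\theta)$.
\begin{enumerate}
\item[(a)] The two problems have the same thresholds $B\le A$ at $\theta$.
\item[(b)] For every $z>0$, the vector defined by
\begin{equation}\label{eq:vector}
\alpha_1=\rho',\qquad \alpha_0=\trho-z\trho',\qquad
cN_0=(\rho-\trho)-z(\rho-\trho)',\qquad qN_1=\trho'-p\rho'
\end{equation}
is a limit of performance vectors and attains both infima in \eqref{eq:costs}.
\item[(c)] It holds that $1-p\ge c\,(1/B-1/A)$. Moreover, $p<1$ if and only if $B<A$.
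\end{enumerate}
\end{lemma}

\begin{proof}
If the thresholds differed, the two problems would prescribe different first actions on an interval of values of $z$. This proves (a).

Choose $z_k\downarrow z$ at which a common optimal test exists. The performance vector of this test gives a supporting line $y\mapsto cN_0+\alpha_0+y\alpha_1$ of the concave function $\rho$ at $z_k$. It also gives a supporting line $y\mapsto\alpha_0+y(p\alpha_1+qN_1)$ of $\trho$. These lines converge to the right tangents at $z$. Comparing slopes and intercepts yields (b).

The function $(\rho-\trho)/z$ equals $1-p$ near zero and vanishes for large $z$. By \eqref{eq:vector}, its derivative is $-cN_0/z^2$. Hence
\[
1-p=c\int_0^\infty N_0(z)\,z^{-2}\,\dint z .
\]
Since $N_0\ge1$ on $(B,A)$ and $N_0=0$ outside $[B,A]$, statement (c) follows.
\end{proof}

Now let $c$ vary, with $p$ and $q$ depending on it. As in \citet[Theorem 3.2]{FZ}, the derivative of an optimal cost with respect to a coefficient is the quantity that this coefficient multiplies. Formally, $\dint\rho=N_0\,\dint c$ and $\dint\trho=z\alpha_1\,\dint p+zN_1\,\dint q$. Substituting \eqref{eq:vector} gives
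\begin{equation}\label{eq:system}
\begin{aligned}
\dint\rho&=\bigl[(\rho-\trho)-z(\rho-\trho)'\bigr]\,\frac{\dint c}{c},\\
\dint\trho&=z\rho'\,\dint p+z(\trho'-p\rho')\,\frac{\dint q}{q}.
\end{aligned}
\end{equation}
This system is linear and closed, and it involves neither the state nor the transition law. It resembles the system of \citet{Krein} for convolution equations on a growing interval. In the present setting, however, the convolution structure is the conclusion. The next theorem is obtained by making \eqref{eq:system} rigorous and starting it at the critical cost, where both cost functions equal $g$.

\begin{theorem}\label{th:statefree}
Let $E^*\subset E_\theta$ contain a state $\theta_*$ with $\bar c:=c^*(\theta_*)>0$. Suppose that for every rational $c\in(0,\bar c)$ there are $p,q>0$ such that all states in $E^*$ are matched at $(c,p,q)$. Then
\[
\rho_c(\cdot,\theta)=\rho_c(\cdot,\theta_*)\qquad\text{for all }\theta\in E^*\text{ and }0<c\le\bar c .
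\]
\end{theorem}

The proof is given in Appendix~\ref{apd:statefree}.

It remains to recover the law of $L$ from the cost functions. This law is determined by
\[
G_\theta(t)=E_0^\theta[\min\{1,tL\}],
\]
because $G_\theta'(t)=P_1^\theta(L<1/t)$. Any concave function $\rho$ that agrees with $g$ outside $[B,A]$ satisfies
\begin{equation}\label{eq:mixture}
\rho(z)=\int g(z/v)\,m(\dint v),\qquad E_0^\theta[\rho(zL)]=\int G_\theta(z/v)\,m(\dint v),
\end{equation}
where $m(\dint v)=-v\rho''(\dint v)$ is a probability measure on $[B,A]$. For $\rho=\rho_c(\cdot,\theta)$ with $c<c^*(\theta)$, Lemma~\ref{lm:thresholds}(c) shows that $m$ has atoms at both thresholds:
\begin{equation}\label{eq:atoms}
m\{A\}=A\rho'(A-)>0,\qquad m\{B\}=B(1-\rho'(B))>0 .
\end{equation}

\begin{theorem}\label{th:identify}
Let $E^*$ be an absorbing set whose states have the same critical cost $\bar c>0$ and the same cost functions $\rho_c$, $0<c\le\bar c$. Suppose that $A_c/B_c\to\infty$ as $c\to0$. Then the law of $L$ under $P_0^\theta$ is the same for all $\theta\in E^*$.
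\end{theorem}

The proof is given in Appendix~\ref{apd:identify}.

\section{Double Optimality as a Characterization of Random Walks}
\label{sec:main}

From now on, $\bar c$ denotes the essential supremum of $c^*(\Theta_1)$. It is positive by Lemma~\ref{lm:thresholds}(d). The following lemma passes from a single test, started in $\theta_0$, to almost all states.

\begin{lemma}\label{lm:exposed}
Let Assumptions 2 and 3 hold, and let a test minimize $N_0+\lambda\cdot\alpha$, where $\lambda>0$ and $c=1/\lambda_0<\bar c$.
\begin{enumerate}
\item[(a)] If the test is $1$-optimal at some $\gamma$, then there are $p<1$ and $q$ such that $\nu$-almost every state is matched at $(c,p,q)$.
\item[(b)] If the test is an SPRT, then $A_c$ and $B_c$ are $\nu$-almost everywhere constant, and $B_c<A_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call time $n$ \emph{exposed} if $P_0(\tau\ge n,\ Z_n\in J\mid\Theta_n)>0$ almost surely for every open interval $J\subset(0,\infty)$. Time $1$ is exposed by Assumption 3. Since $c<\bar c$, the event $B_c(\Theta_1)<A_c(\Theta_1)$ has positive probability, and therefore $P_0(\tau>1)>0$.

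In case (a), Lemma~\ref{lm:multipliers}(b) shows that the test minimizes $N_1+\mu\cdot\alpha$ for some $\mu>0$. Define $p,q$ by \eqref{eq:params}. On $\{\tau\ge n\}$, the remainder of the test almost surely attains both infima at $(z_n,\Theta_n)$. Hence $\Theta_n$ is almost surely matched whenever $n$ is exposed. Applying Lemma~\ref{lm:matched}(c) at time $1$ gives $p<1$, so that $B_c<A_c$ at every matched state.

In case (b), the thresholds at an exposed time almost surely equal those of the SPRT, multiplied by $\lambda_1/\lambda_0$. Time $1$ shows that they are distinct.

Under Assumption 3(b), $\nu$ is equivalent to the law of $\Theta_1$, and the proof is complete. Under Assumption 3(a), it remains to show that all times are exposed. Let $n$ be exposed. In both cases $B_c(\Theta_n)<A_c(\Theta_n)$ almost surely, so $P_0(\tau>n\mid\Theta_n)>0$ almost surely. For every set $D$ with $P_0(\Theta_{n+1}\in D)>0$, it follows that
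\[
P_0(\tau>n,\ \Theta_{n+1}\in D)=E_0\bigl[P_0(\tau>n\mid\Theta_n)\,P_0^{\Theta_n}(\Theta^+\in D)\bigr]>0 .
\]
By Assumption 3(a), this probability stays positive when the condition $Z_{n+1}\in J$ is added. Thus $n+1$ is exposed.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{th:main}
Under Assumptions 1--3, the following statements are equivalent.
\begin{enumerate}
\item[(i)] A doubly optimal test exists at every $\gamma\in(0,1)^2$.
\item[(ii)] A doubly optimal test exists at every $\gamma\in(0,1)^2$ with $\gamma_0=\gamma_1$.
\item[(iii)] The log-likelihood ratio is a random walk.
\end{enumerate}
In this case, every $0$-optimal test with $P_0(\tau>1)>0$ is an SPRT and is doubly optimal.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). For each rational $c<\bar c$, Lemma~\ref{lm:multipliers}(c) and Lemma~\ref{lm:exposed}(a) provide $p<1$ and $q$ such that $\nu$-almost every state is matched at $(c,p,q)$. Let $E^*$ be an absorbing set of full measure whose states are matched at all of these triples. By Lemma~\ref{lm:matched}(c), $c^*\ge\bar c$ on $E^*$. By the definition of $\bar c$, equality holds at almost every value of $\Theta_1$. Theorem~\ref{th:statefree} now shows that the cost functions do not depend on $\theta\in E^*$. Lemma~\ref{lm:thresholds}(d) and Theorem~\ref{th:identify} give (iii).

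The remaining implication is the argument of Wald and Wolfowitz, and it does not use Assumption 3. Under (iii), the cost functions at $\nu$-almost every state are those of one i.i.d.\ model. Take a $0$-optimal test at $\gamma$. If $\tau=1$ almost surely, it is doubly optimal. Otherwise it has $\alpha=\gamma$ and minimizes $N_0+\lambda\cdot\alpha$ for some $\lambda>0$ with $c=1/\lambda_0\le\bar c$. It is therefore an SPRT. The ratio $\tilde A_r/\tilde B_r$ takes every value in $[1,\infty)$ as $r$ ranges up to its critical cost. Choose such an $r$ with $\tilde A_r/\tilde B_r=A_c/B_c$, and put $p=\tilde B_r/B_c$ and $q=pr$. The two problems in \eqref{eq:costs} then have the same optimal actions. Hence the test also minimizes $N_1+\mu\cdot\alpha$ for some $\mu>0$. Since $\alpha=\gamma$, it is $1$-optimal.
\end{proof}

The support condition can be dropped if double optimality is required regardless of how the process is started. An \emph{initialization} replaces $X_1$ by any observation that has equivalent laws under the two hypotheses and determines $\Theta_1\in E_\theta$.

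\begin{corollary}\label{cl:all}
Let Assumption 2 hold from every initial state. Doubly optimal tests exist for every initialization and every $\gamma$ if and only if the law of $L$ under $P_0^\theta$ is the same for all $\theta\in E_\theta$.
\end{corollary}

\begin{proof}
Sufficiency was shown above. For necessity, fix states $\theta$ and $\eta$ and let
\[
\pi=\sum_{n\ge0}2^{-n-2}\bigl[P_0^\theta(\Theta_n\in\cdot)+P_0^\eta(\Theta_n\in\cdot)\bigr].
\]
Take $X_1=(Y,\Theta_1)$, where under $\mathcal H_i$ the components are independent with laws $\mathcal N(i,1)$ and $\pi$. Then Assumptions 2 and 3 hold, the latter in form (b). Since $\theta$ and $\eta$ are atoms of $\pi$, Theorem~\ref{th:main} shows that they give the same law of $L$.
\end{proof}

For the SPRT, one objective is enough, provided that the increments are continuously distributed, uniformly in the state.

\begin{theorem}\label{th:sprt}
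Let Assumptions 1--3 hold, and let the distribution functions of $\log L$ under $P_0^\theta$, $\theta\in E_\theta$, be uniformly equicontinuous. If for every $\gamma$ with $\gamma_0=\gamma_1$ some SPRT is $0$-optimal, then the log-likelihood ratio is a random walk.
\end{theorem}

The proof is given in Appendix~\ref{apd:sprt}.

Theorem~\ref{th:main} does not say at which error levels double optimality fails. For analytic models, it fails at almost all of them.

\begin{theorem}\label{th:dichotomy}
Let $E_\theta$ be finite, and suppose that $P_0^\theta(\log L\in\dint y,\ \Theta^+=\eta)=h_{\theta\eta}(y)\,\dint y$ with all $h_{\theta\eta}$ real analytic on $\mathbb R$. If the log-likelihood ratio is not a random walk, then the levels $\gamma$ that admit a doubly optimal test with $P_0(\tau>1)>0$ form a Lebesgue null set.
\end{theorem}

The proof is given in Appendix~\ref{apd:dichotomy}.

\subsection{Discussion}
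\label{sec:discussion}

Each run-length can always be minimized separately, by Lemma~\ref{lm:multipliers}(a). The failure of double optimality is therefore a real conflict between the two objectives. No use of the past observations or of randomization removes it. This is compatible with the asymptotic optimality of the SPRT, since the theorems give no lower bound on the size of the conflict.

Assumption 3 cannot be omitted from Theorem~\ref{th:main}. Suppose that every observation of an i.i.d.\ sequence is followed by an uninformative one. Optimal tests then stop at odd times, so double optimality is preserved, although the increments are not identically distributed.

Assumption 3 also fails when $\Theta_1$ determines $L_1$, as is typical for hidden Markov models, or when the observations take finitely many values. Corollary~\ref{cl:all} covers such models, and it even allows the state to be the entire past. Its hypothesis, however, includes initializations with a continuously distributed first observation. A characterization for these models from one fixed initial state is not obtained here.

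Finally, the use of analyticity in Theorem~\ref{th:dichotomy} reflects a real obstruction. Suppose that the functions $G_\theta$ agree on an interval $[1/R,R]$ but not elsewhere. By \eqref{eq:mixture}, the cost functions of the i.i.d.\ model with any one of these laws solve the Bellman equations in every state as long as $A/B\le R$. All sufficiently narrow SPRTs are then doubly optimal.

\section{Examples}
\label{sec:examples}

The last two of the following examples are the dependent models studied numerically by \citet{FZ}. All noise variances are set to one.

\subsection{Independent Gaussian Observations}

Let the $X_n$ be independent, with law $\mathcal N(0,1)$ under $\mathcal H_0$ and $\mathcal N(m_n,1)$ under $\mathcal H_1$, where $m_n\ne0$ and $\sum m_n^2=\infty$. With $\Theta_n=n$, Assumptions 1--3 hold, the last in form (a). Since $\log L_n$ has law $\mathcal N(-m_n^2/2,m_n^2)$, doubly optimal tests exist at all levels if and only if $|m_2|=|m_3|=\cdots$. Time-varying thresholds can thus restore optimality under either hypothesis, but for any other signal they cannot restore it under both at all levels.

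\subsection{Observable Markov Chain}

Let $X_n=(Y_n,\Theta_n)$ with $\Theta_n\in\{1,2\}$. Under $\mathcal H_0$, the states are i.i.d.\ uniform and $Y_n\sim\mathcal N(0,1)$. Under $\mathcal H_1$, the chain keeps its state with probability $0.8$ and $Y_n\sim\mathcal N(\Theta_n/2,1)$. Each $h_{\theta\eta}$ is a multiple of a Gaussian density. The law of $L$ depends on the state, because
\[
E_0^{1}[\sqrt L]=\sqrt{0.4}\,e^{-1/32}+\sqrt{0.1}\,e^{-1/8}\ \ne\ \sqrt{0.1}\,e^{-1/32}+\sqrt{0.4}\,e^{-1/8}=E_0^{2}[\sqrt L].
\]
By Theorem~\ref{th:dichotomy}, almost no error level that requires more than one observation admits a doubly optimal test.

\subsection{Gaussian AR(1) Process}

Let $X_n=a_iX_{n-1}+\epsilon_n$ under $\mathcal H_i$, with $a_0\ne a_1$, fixed $X_0$, standard Gaussian innovations and $\Theta_n=X_n$. Assumption 3 does not hold. However, the model has arbitrarily informative states, and these permit a direct argument.

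\begin{theorem}
In the Gaussian AR(1) model, every doubly optimal test has $\tau=1$ almost surely.
\end{theorem}

\begin{proof}
Put $\kappa=(a_1-a_0)^2/8$, so that $E_0^\theta[\sqrt L]=e^{-\kappa\theta^2}$. The geometric mean of the two transition densities is at most a Gaussian density with unit variance. Therefore
\[
E_0^\theta[\sqrt{Z_2}]\le\sup_m E\bigl[e^{-\kappa(m+\epsilon_1)^2}\bigr]<1,
\]
and Assumption 2 follows from $g(z)\le\sqrt z$.

Suppose that a doubly optimal test has $P_0(\tau>1)>0$. By Lemma~\ref{lm:multipliers}(b), it acts optimally for some $\rho_c$ and some $\trho_{p,q}$. Since it sometimes continues and $d_c>c$, necessarily $c<1$. Taking exactly one more observation gives
\begin{equation}\label{eq:ar}
d_c(z,\theta)\le c+\sqrt z\,e^{-\kappa\theta^2}.
\end{equation}
Given $\mathcal F_1$ with $X_1\ne0$, the variable $\log z_2$ is a nonconstant affine function of $X_2$. For all $X_2$ in some half-line, it therefore holds that $z_2>\max\{1,1/q\}$ and, by \eqref{eq:ar}, that $d_c(z_2,X_2)<1$. There the first problem requires the test to continue. The second requires it to stop, because continuing costs at least $qz_2>1$. This event has positive probability on $\{\tau>1\}$, which is a contradiction.
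\end{proof}

The bound \eqref{eq:ar} also shows that $\log A_c(\theta)$ grows at least quadratically in $\theta$, whereas $c\le B_c(\theta)\le1$. This accounts for the parabolic upper threshold and the nearly flat lower threshold reported by \citet{FZ}.

\appendix

\section{Proofs of Lemmas \ref{lm:thresholds} and \ref{lm:multipliers}}
\label{apd:lemmas}

\emph{Lemma~\ref{lm:thresholds}.} Fix $\theta$. As an infimum of affine functions, $d_c(z)$ is jointly concave, and hence continuous, in $(c,z)$. It is nondecreasing in $z$ and satisfies $c\le d_c\le c+g$ and $d_t\ge d_c+t-c$ for $t>c$. Written as an expectation under $P_0^\theta$, the cost of a test is at least $E_0^\theta[c\tau+g(zZ_\tau)]$. If $\tau\ge1$, the integrand is at least $1+c$ on the event that $zZ_k\ge1$ for all $k\le\lceil1/c\rceil+1$. Consequently,
\begin{equation}\label{eq:limit}
d_c(z)\to1+c\qquad\text{as }z\to\infty .
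\end{equation}

By concavity, $d_c-1$ has positive slopes wherever it is nonpositive. Similarly, $d_c-z$ is positive near zero, so it has negative slopes wherever it is nonpositive. If $d_c(1)<1$, these two functions have unique roots $A_c>1$ and $B_c<1$. Otherwise $d_c>g$ for all $z\ne1$, and both thresholds are set to one. Let $c^*$ be the root of $d_c(1)=1$, or zero if there is none. Continuity of the thresholds and statements (a)--(c) follow from the strict sign changes and the strict monotonicity in $c$.

For (d), note that
\[
E_0[\rho_c(Z_1,\Theta_1)]\le d_c(1,\theta_0)\le\inf_n\{cn+E_0[g(Z_n)]\}\to0\qquad\text{as }c\to0 .
\]
By monotonicity in $c$, $\rho_c(Z_1,\Theta_1)\to0$ almost surely. By concavity and monotonicity in $z$, $\rho_c(z,\Theta_1)\to0$ for all $z$. Hence every $z$ eventually lies between the thresholds.

\medskip
\emph{Lemma~\ref{lm:multipliers}.} (a) A test is described by its conditional probabilities of stopping at time $n$ with decision $j$, given $X_1,\dots,X_n$. These families form a compact set in the product of the weak$^*$ topologies. Each entry of the performance vector is a sum of nonnegative continuous functionals and is thus lower semicontinuous. By Assumption 2, some test of fixed length is feasible. Hence the minimum is finite and attained.

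(b) Let $\Lambda(\lambda)=\inf\{N_i+\lambda\cdot\alpha\}$. Mixtures of tests are tests, so the minimal run-length $N^*(\gamma)$ is finite, convex and nonincreasing on $(0,\infty)^2$. A subgradient $-\lambda$ at $\gamma$ gives
\begin{equation}\label{eq:duality}
N^*(\gamma)=\max_{\lambda\ge0}\{\Lambda(\lambda)-\lambda\cdot\gamma\}.
\end{equation}
For any maximizer $\lambda$, every optimal test attains $\Lambda(\lambda)$ and satisfies $\lambda\cdot(\gamma-\alpha)=0$. If a coordinate of $\lambda$ vanishes, then $\Lambda(\lambda)=1$, which forces $\tau=1$.

(c) Take $i=0$ and fix $\lambda_0$. By \eqref{eq:duality}, it suffices to find $\lambda_1$ such that the concave function $\Lambda$ has a supergradient $s$ at $\lambda$ with $s_0=s_1\in(0,1)$. Every supergradient satisfies $s\ge0$ and
\[
\lambda\cdot s\le\Lambda(\lambda)-1\le\min\{\lambda_0,\lambda_1\}.
\]
By \eqref{eq:limit}, $\Lambda(\lambda)\to1+\lambda_0$ as $\lambda_1\to\infty$. In this limit $s_1\to0$, while
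\[
s_0\ge\frac{\Lambda(2\lambda_0,\lambda_1)-\Lambda(\lambda_0,\lambda_1)}{\lambda_0}\to1 .
\]
As $\lambda_1\to0$, $s_0\to0$, while $s_1$ stays bounded away from zero because $\Lambda(\lambda_0,\cdot)$ is concave, nondecreasing and nonconstant. The superdifferential is upper semicontinuous with compact convex values, so $s_0=s_1$ occurs for some $\lambda_1$. The common value is at most $1/2$. It is positive because $\Lambda$ is unbounded.

\section{Proof of Theorem \ref{th:statefree}}
\label{apd:statefree}

\emph{Regularity of the coefficients.} Let $r=q/p$. For rational $c<\bar c$, Lemma~\ref{lm:matched}(a) at $\theta_*$ gives
\[
\tilde A_r/\tilde B_r=A_c/B_c,\qquad p=\tilde B_r/B_c .
\]
Each side of the first equation is continuous and strictly decreasing in its cost, up to the critical cost, where it equals one. That equation therefore extends $r$ to a continuous increasing function of $c\in(0,\bar c]$. The second equation expresses $p$ as a ratio of positive, continuous, monotone functions. Thus $p$ and $q=pr$ are positive and continuous on $(0,\bar c]$ and have bounded variation on each $[c_0,\bar c]$, $c_0>0$. Also, $p(\bar c)=1$.

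Write $\trho_c=\trho_{p(c),q(c)}$. By continuity, Lemma~\ref{lm:matched}(a) and the inequality in Lemma~\ref{lm:matched}(c) hold for all $c\le\bar c$ and $\theta\in E^*$. At $c=\bar c$, all thresholds therefore equal one, and
\begin{equation}\label{eq:initial}
\rho_{\bar c}(\cdot,\theta)=\trho_{\bar c}(\cdot,\theta)=g\qquad\text{for all }\theta\in E^* .
\end{equation}

\emph{The evolution equation.} Fix $\theta\in E^*$ and $c_0\in(0,\bar c)$. Let $K\subset(0,\infty)$ be a compact interval containing the thresholds of $\theta$ and $\theta_*$ at $c_0$, and hence at every $c\ge c_0$. For all $c\in[c_0,\bar c]$, define functions $N_{0,c}$, $N_{1,c}$ and $\alpha_{1,c}$ of $z$ by \eqref{eq:vector}. When concave functions converge, their derivatives converge almost everywhere, and here the derivatives are uniformly bounded. These three functions are therefore continuous in $c$ as elements of $L^1(K)$.

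Let $c<t$ be rational, and put $\Delta p=p(t)-p(c)$ and $\Delta q=q(t)-q(c)$. By Lemma~\ref{lm:matched}(b), the vector that is optimal at either parameter is a limit of feasible vectors for the other. Hence, for every $z$,
\begin{gather*}
(t-c)N_{0,t}\ \le\ \rho_t-\rho_c\ \le\ (t-c)N_{0,c},\\
z(\alpha_{1,t}\Delta p+N_{1,t}\Delta q)\ \le\ \trho_t-\trho_c\ \le\ z(\alpha_{1,c}\Delta p+N_{1,c}\Delta q).
\end{gather*}
Sum these inequalities over rational partitions whose mesh tends to zero. The integrands are continuous and the integrators have bounded variation, so the upper and lower sums converge in $L^1(K)$ to the same Riemann--Stieltjes integrals. By continuity in the endpoints,
\begin{equation}\label{eq:integral}
\rho_{\bar c}-\rho_c=\int_c^{\bar c}N_{0,t}\,\dint t,\qquad
\trho_{\bar c}-\trho_c=\int_c^{\bar c}z\alpha_{1,t}\,\dint p(t)+\int_c^{\bar c}zN_{1,t}\,\dint q(t)
\end{equation}
for all $c\in[c_0,\bar c]$. This is \eqref{eq:system} in integrated form, and it holds for $\theta_*$ as well.

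\emph{Uniqueness.} Let $u_c=\rho_c(\cdot,\theta)-\rho_c(\cdot,\theta_*)$ and $v_c=\trho_c(\cdot,\theta)-\trho_c(\cdot,\theta_*)$. These functions are Lipschitz and vanish outside $K$. For such a function $f$ and real $\omega$, put $\hat f=\int f(z)z^{-\mathrm i\omega-1}\,\dint z$. Integration by parts gives $\widehat{zf'}=\mathrm i\omega\hat f$. Subtracting the equations \eqref{eq:integral} for the two states and using \eqref{eq:vector} and \eqref{eq:initial} yields
\begin{align*}
-\hat u_c&=(1-\mathrm i\omega)\int_c^{\bar c}(\hat u_t-\hat v_t)\,\frac{\dint t}{t},\\
-\hat v_c&=\mathrm i\omega\int_c^{\bar c}\hat u_t\,\dint p(t)+\mathrm i\omega\int_c^{\bar c}\bigl(\hat v_t-p(t)\hat u_t\bigr)\,\frac{\dint q(t)}{q(t)} .
\end{align*}
Thus the continuous function $y(c)=|\hat u_c|+|\hat v_c|$ satisfies $y(c)\le\int_c^{\bar c}y\,\dint M$ for a finite measure $M$ on $[c_0,\bar c]$ without atoms. Iterating gives
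\[
y\le(\max y)\,M([c_0,\bar c])^n/n!\qquad\text{for all }n,
\]
so $y=0$. This holds for every $\omega$. Uniqueness of the Fourier transform in $\log z$ gives $u_c=0$. Since $c_0$ was arbitrary, the theorem follows.

\section{Proof of Theorem \ref{th:identify}}
\label{apd:identify}

The following fact is used here and in Appendix~\ref{apd:sprt}. Suppose that concave functions $f_k$ converge pointwise to $f$ on an open interval, that $z_k\to z$, and that $f$ is differentiable at $z$. Then both one-sided slopes of $f_k$ at $z_k$ converge to $f'(z)$ \citep[Theorem 24.5]{Rockafellar}.

Fix $\theta,\eta\in E^*$ and let $\delta=G_\theta-G_\eta$. Since $E^*$ is absorbing, $\rho_c(z)=c+E_0^\theta[\rho_c(zL)]$ on $[B,A]=[B_c,A_c]$, and the same holds for $\eta$. Let $m_c$ be the measure that represents $\rho_c$ in \eqref{eq:mixture}. Then
\begin{equation}\label{eq:convolution}
\int\delta(z/v)\,m_c(\dint v)=0,\qquad B\le z\le A .
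\end{equation}
At $c=\bar c$ this gives $\delta(1)=0$. As $c$ ranges over $(0,\bar c)$, the ratio $R=A/B$ takes every value in $(1,\infty)$. Put $D(R)=\max_{1/R\le t\le R}|\delta(t)|$.

\emph{The function $\delta$ vanishes near one.} Let $w=P_0^\theta(L\ne1)$, which is positive since $c>0$. On $[B,A]$, $\rho_c$ agrees with the concave function
\[
f_c(z)=c/w+E_0^\theta[\rho_c(zL)\mid L\ne1].
\]
As $c\uparrow\bar c$, both thresholds tend to one, and $f_c$ converges to $\bar c/w+E_0^\theta[g(zL)\mid L\ne1]$. This limit is differentiable at $z=1$, with slope $s=E_0^\theta[L\mathbf 1_{\{L<1\}}\mid L\ne1]\in(0,1)$. By \eqref{eq:atoms}, $m_c\{A\}\to s$ and $m_c\{B\}\to1-s$, so that $m_c((B,A))\to0$. Taking $z=A$ and $z=B$ in \eqref{eq:convolution} gives
\[
m_c\{B\}\,|\delta(R)|\le m_c((B,A))\,D(R),\qquad m_c\{A\}\,|\delta(1/R)|\le m_c((B,A))\,D(R).
\]
Hence there is an $R_1>1$ such that $|\delta(R^{\pm1})|\le D(R)/2$ for all $R\in(1,R_1]$. Thus $D(R_1)\le D(R_1)/2$, and $D(R_1)=0$.

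\emph{Continuation.} Suppose that $R_0=\max\{R:D(R)=0\}$ is finite. Since $R_0>1$, a cost $c$ with $R_0<A/B<R_0^2$ can be fixed. Let $R_0<t\le(1+\varepsilon)R_0\le A/B$, and take $z=Bt$ in \eqref{eq:convolution}. For all $v\in[B,A]$ it holds that $z/v>1/R_0$. Therefore $\delta(z/v)=0$ unless $v<Bt/R_0$, and
\[
m_c\{B\}\,|\delta(t)|\le m_c\bigl((B,(1+\varepsilon)B)\bigr)\max_{[R_0,(1+\varepsilon)R_0]}|\delta| .
\]
For small $\varepsilon$, the mass on the right is less than $m_c\{B\}$. Hence $\delta$ vanishes on $[R_0,(1+\varepsilon)R_0]$. The same argument with $z=A/t$ and the atom at $A$ shows that $\delta$ vanishes just below $1/R_0$. This contradicts the definition of $R_0$. Thus $G_\theta=G_\eta$.

\section{Proof of Theorem \ref{th:sprt}}
\label{apd:sprt}

Apply Lemma~\ref{lm:multipliers}(c) and Lemma~\ref{lm:exposed}(b) to all rational $c<\bar c$. By continuity, there is an absorbing set $E^*$ of full measure on which $c^*=\bar c$ and the thresholds $B,A$ do not depend on the state, for any $c$. All states below belong to $E^*$. At $c=\bar c$, equation \eqref{eq:bellman} gives $G_\theta(1)=1-\bar c$. Define
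\[
D(R)=\sup_{\theta,\eta}\ \max_{1/R\le t\le R}|G_\theta(t)-G_\eta(t)|,
\]
so that $D(1)=0$. Suppose that $R_0=\max\{R:D(R)=0\}$ is finite. Let $c_0\le\bar c$ be the cost at which $A/B=R_0$. All limits below are taken as $c\uparrow c_0$, so that $R=A/B\downarrow R_0$.

\emph{Dependence on the next state.} Put
\[
\underline\rho=\inf_\theta\rho_c(\cdot,\theta),\qquad e=\sup_\theta\rho_c(\cdot,\theta)-\underline\rho,\qquad J(z)=\sup_\theta E_0^\theta[e(zL)].
\]
The function $\underline\rho$ is concave, and $e$ is continuous and vanishes outside $(B,A)$. Let $S=[B,A/R_0)\cup(BR_0,A]$. If $z\in[B,A]\setminus S$ and $v\in[B,A]$, then $z/v\in[1/R_0,R_0]$. Applying \eqref{eq:mixture} to $\underline\rho$ in \eqref{eq:bellman} therefore gives
\begin{equation}\label{eq:osc}
e\le D(R)\mathbf 1_S+J\mathbf 1_{[B,A]} .
\end{equation}
By equicontinuity, $\varepsilon:=\sup_{\theta,z}P_0^\theta(zL\in S)\to0$. Equicontinuity also implies that
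\[
E_0^\theta[\sqrt L]=1-\tfrac12E_0^\theta[(1-\sqrt L)^2]\le\beta
\]
for some $\beta<1$ and all $\theta$. Let $M=\sup_{[B,A]}J(z)/\sqrt z$. Evaluating \eqref{eq:osc} at $zL$ and taking expectations gives $M\le\varepsilon D(R)/\sqrt B+\beta M$. Hence $J=o(D(R))$ uniformly on $[B,A]$. At $c=c_0$, the same inequalities give $e=0$.

\emph{The conditions at the thresholds.} Fix a state $\theta_*$, and let $m_c$ represent $\rho_c(\cdot,\theta_*)$. Since $e=0$ at $c_0$ and $L$ has no atoms, \eqref{eq:mixture} shows that $d_{c_0}(\cdot,\theta_*)$ is continuously differentiable. The slopes of $d_c(\cdot,\theta_*)$ thus converge locally uniformly to a continuous limit, and $m_c(S\cap(B,A))\to0$. By \eqref{eq:atoms} and Lemma~\ref{lm:thresholds}(c), $m_c\{A\}$ and $m_c\{B\}$ have positive limits. With $\delta_\theta=G_\theta-G_{\theta_*}$, it follows that
\begin{align*}
0=d_c(A,\theta)-d_c(A,\theta_*)&=\int\delta_\theta(A/v)\,m_c(\dint v)+O(J(A))\\
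&=m_c\{B\}\,\delta_\theta(R)+o(D(R)),
\end{align*}
uniformly in $\theta$. The lower threshold gives $m_c\{A\}\,\delta_\theta(1/R)=o(D(R))$ in the same way. Hence there is an $R_1>R_0$ such that $|G_\theta-G_\eta|\le D(R)/2$ at $R$ and $1/R$, for all $\theta,\eta$ and all $R\in(R_0,R_1]$. This forces $D(R_1)=0$, a contradiction. All $G_\theta$ therefore coincide.

\section{Proof of Theorem \ref{th:dichotomy}}
\label{apd:dichotomy}

Each $h_{\theta\eta}$ either vanishes identically or is positive outside a discrete set. Moreover, $\beta:=\max_\theta E_0^\theta[\sqrt L]<1$. Thus Assumptions 2 and 3 hold, the latter in form (a). Only states of positive $\nu$-measure are considered below. Let $\mathcal C$ be the set of costs $c$ for which, for some $p$ and $q$, the two problems have the same thresholds $B<A$ in every state. At such a triple $(c,p,q)$ every state is matched, because the rule that stops on leaving $(B,A)$ is optimal for both problems.

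\emph{Reduction.} Consider a doubly optimal test at $\gamma$ with $P_0(\tau>1)>0$. It has $\alpha=\gamma$ and minimizes $N_0+\lambda\cdot\alpha$ for some $\lambda>0$. Since $Z_1$ has no atoms, $c=1/\lambda_0<\bar c$. Lemmas~\ref{lm:exposed}(a) and \ref{lm:matched} show that $c\in\mathcal C$.

For fixed $c$, the optimal test is almost surely determined by $\lambda_1$. Increasing $\lambda_1$ increases every $z_n$, so $\alpha_0$ is nondecreasing and $\alpha_1$ is nonincreasing in $\lambda_1$. The resulting error pairs lie on a monotone curve, which is a null set. It suffices to show that the log-likelihood ratio is a random walk if $\mathcal C$ is uncountable.

\emph{Analyticity of the thresholds.} Take arbitrary logarithmic thresholds $l_\theta<u_\theta$. Let $V(s,\theta)$ be the cost, from $z=e^s$, of taking at least one observation and then using these thresholds. It solves
\[
V(s,\theta)=c+\sum_\eta\left[\int_{u_\eta}^\infty h_{\theta\eta}(t-s)\,\dint t+\int_{-\infty}^{l_\eta}e^t h_{\theta\eta}(t-s)\,\dint t+\int_{l_\eta}^{u_\eta}V(t,\eta)h_{\theta\eta}(t-s)\,\dint t\right].
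\]
The first two integrals are analytic in $s$ and the thresholds, since they are expressed through antiderivatives of $h_{\theta\eta}(y)$ and $e^yh_{\theta\eta}(y)$. After each interval is rescaled to $[0,1]$, the third integral defines an operator on continuous functions that depends analytically on $(l,u)$. This operator is positive and maps $e^{s/2}$ to at most $\beta e^{s/2}$, so its spectral radius is less than one. Hence $V$ is jointly analytic in $(s,l,u,c)$.

For $c<\min_\theta c^*(\theta)$, the optimal thresholds give $V(s,\theta)=d_c(e^s,\theta)$ and solve
\begin{equation}\label{eq:fit}
V(u_\theta,\theta)-1=0,\qquad V(l_\theta,\theta)-e^{l_\theta}=0\qquad\text{for all }\theta .
\end{equation}
Differentiate the integral equation with respect to a threshold, keeping $s$ fixed. The boundary terms cancel by \eqref{eq:fit}. The derivative therefore solves the homogeneous equation and vanishes. The Jacobian of \eqref{eq:fit} in $(l,u)$ is thus diagonal, with entries $Ad_c'(A)>0$ and $B(d_c'(B)-1)<0$. The optimal thresholds are continuous in $c$, so the implicit function theorem shows that they are analytic. Since $\partial V/\partial c\ge1$, each width $u_\theta-l_\theta$ has a strictly negative derivative. By symmetry, the same holds for $\log\tilde A_r$ and $\log\tilde B_r$.

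\emph{Continuation.} Fix $\theta_*$ with $P_0(\Theta_1=\theta_*)>0$, and parametrize both families by the width $w$ at $\theta_*$. Both are analytic on the intersection $(\bar w,\infty)$ of their ranges. They agree up to a common scale factor exactly when all differences $u_\theta-l_{\theta_*}$ and $l_\theta-l_{\theta_*}$ agree. If $\mathcal C$ is uncountable, these analytic identities hold on all of $(\bar w,\infty)$.

As $w\downarrow\bar w$, some continuation interval shrinks to a point in one family, and hence in both. This interval contains $1$ and $1/p$, so $p\to1$. Since $c$ increases as $w$ decreases, Lemma~\ref{lm:matched}(c) shows that all intervals shrink to a point. Consequently, every state has critical cost $\bar c$, and $\mathcal C=(0,\bar c)$. By Theorems~\ref{th:statefree} and \ref{th:identify}, the log-likelihood ratio is a random walk.

\end{document}
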